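# Obliviously Trained Greedy Critics for LQR Problems: Impossibility Proofs and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Landelius and Knutsson studied four greedy adaptive critics for linear quadratic regulation (LQR): HDP, DHP, ADHDP and ADDHP. Unfavourable training data are known to destabilize such critics. We ask what the most favourable data can achieve when training is *oblivious*, that is, when samples and step sizes depend neither on the problem nor on the critic.

For Q-learning (ADHDP) we give two scalar regulators such that every schedule, under a mild condition on its step sizes, fails on one of them from almost every initial critic. The same holds for HDP with two costs on one planar plant. In dimension three or more, and for every sampling distribution with finite fourth moments, almost every positive definite matrix solves an LQR problem on which the mean HDP recursion is unstable.

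We then count the samples needed to reduce a small error by a factor $\varepsilon$, on well damped problems whose solution has condition number at most $\kappa$. For dual critics with $3\times3$ matrices the best schedule needs $\Theta(\kappa\log(1/\varepsilon))$ samples. For HDP and ADHDP with $2\times2$ matrices, even arbitrary time-varying gain matrices need $\Omega(\sqrt\kappa\log(1/\varepsilon))$. Nested loops need only $O(\log(1/\varepsilon))$.

## 1 Introduction

On a finite discounted problem, tabular Q-learning converges in whatever order the state-action pairs are visited, given infinitely many visits and suitable step sizes [Watkins and Dayan, 1992]. One training schedule thus serves all problems.

[Landelius and Knutsson, 1996] sought a corresponding theory for LQR. Their critics are greedy: the target changes after every sample, in a single loop. They prove convergence of a relaxed Riccati recursion, and carry it over to the sampled algorithms by arguing that a positive definite gain matrix cannot destroy convergence. That argument (their eq. 73) commutes a diagonal matrix with an orthogonal one and is not valid. The Riccati part is unaffected. Single loops with full matrix updates are now well understood [Na and Lee, 2027].

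For sampled updates there are several negative results, beginning with [Baird, 1995]. Two are closest to ours. [Werbos, 1998] shows that HDP and DHP with quadratic critics are not unconditionally stable on linear plants. [Tsitsiklis and Van Roy, 1997] start from any sampling distribution and build a Markov chain and features on which temporal difference learning diverges. In addition, [Fairbank and Alonso, 2012] obtain divergence under a greedy policy with specially chosen approximators. Known remedies are to adapt the distribution to the problem [Kolter, 2011] or to freeze the target [Fellows et al., 2023], which can be viewed as preconditioning [Wu et al., 2025].

These results leave open whether some good distribution, order of samples or sequence of gains serves all LQR problems. We answer this question with the exact quadratic features. Except in the result on the mean recursion, the hard problems are fixed before the schedule is chosen. We know of no earlier lower bounds for these critics that hold for all oblivious schedules.

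The main tool is that learning must contract volume in the space of critics, and that one sample changes volume by an explicit factor. Volume arguments were used for learning in games by [Cheung and Piliouras, 2019]. Lower bounds for oblivious methods by polynomial inequalities are familiar in optimization [Arjevani and Shamir, 2016].

## 2 The setting

### 2.1 Linear quadratic regulation

The plant is $x^+=Ax+By$, with $x\in\mathbb R^n$, $y\in\mathbb R^m$ and $(A,B)$ controllable. The cost is a quadratic form in $(x,y)$ with matrix $F>0$. It is *block diagonal* if $F=\operatorname{diag}(Q,R)$.

A critic is a $d\times d$ matrix $W$. It determines a greedy feedback $L$, a closed loop matrix $D(W)$ and a target $T(W)$. For HDP and DHP, $d=n$ and

$$L=-(F_{yy}+B^TWB)^{-1}(F_{yx}+B^TWA),\quad D=A+BL,\quad T(W)=\binom IL^{T}F\binom IL+D^TWD .$$

For the action dependent critics, $d=n+m$ and

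$$L=-W_{yy}^{-1}W_{yx},\quad D=\binom IL(A\ \ B),\quad T(W)=F+D^TWD .$$

The optimal critic $W^*$ is the unique positive definite fixed point of $T$ [Lancaster and Rodman, 1995]. At a symmetric $W$ the target is stationary with respect to $L$. Hence, for every matrix $X$,

$$T'(W)X=D(W)^TXD(W). \tag{1}$$

From now on $D$ without argument means $D(W^*)$, and $\mathcal DX=D^TXD$.

### 2.2 Greedy updates

We absorb the length of a sample $z\in\mathbb R^d$ into the step size $a\ge0$, so that $|z|=1$. The two rules of Landelius and Knutsson are then

$$W\leftarrow W+a\,\big[z^T(T(W)-W)z\big]\,zz^T, \tag{2}$$

$$W\leftarrow W+a\,zz^T(T(W)-W). \tag{3}$$

Rule 2 acts on symmetric matrices. Rule 3, as published, does not symmetrize and acts on all matrices. We also consider rule 2 with an arbitrary symmetric gain $G$:

$$W\leftarrow W+\big[z^T(T(W)-W)z\big]\,G. \tag{4}$$

This covers linear reparameterizations of the critic, whitening, recursive least squares gains and negative steps.

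A *schedule* is a sequence of pairs $(z_t,a_t)$ or $(z_t,G_t)$. It may be random, and it may be designed with full knowledge of a class of problems. It is oblivious: it is the same for every problem in the class and does not depend on the critic.

### 2.3 Counting samples

Let $\mathcal P(\kappa)$ be the class of problems of given dimensions with

$$\operatorname{cond}(W^*)\le\kappa,\qquad D^TW^*D\le\tfrac12W^* .$$

We measure errors by $\|X\|_*=\|(W^*)^{-1/2}X(W^*)^{-1/2}\|_F$. Then $\|\mathcal D\|_*\le\frac12$, so these problems are easy for value iteration.

Let $\Phi_N$ be the Jacobian of $W_0\mapsto W_N$ at $W^*$. Define $N(\kappa,\varepsilon)$ as the least $N$ for which some schedule achieves

$$\mathbb E\log\|\Phi_N\|_*\le\log\varepsilon\quad\text{on every problem in }\mathcal P(\kappa).$$

For random schedules we assume that $\log(1+a_t)$ or $\log(1+\|G_t\|)$ has finite mean. The requirement is weak. For example, it is met by any deterministic schedule that reduces all sufficiently small initial errors by the factor $\varepsilon$.

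## 3 Adaptive critics

Table 1 lists the four critics. This section describes what is proved about each, and appendix B gives the theorems and proofs.

| Method | Sample | Rule |
|---|---|---|
| HDP | $z=x$ | 2 |
| DHP | $z=x$ | 3 |
| ADHDP (Q-learning) | $z=(x,y)$ | 2 |
| ADDHP | $z=(x,y)$ | 3 |

Table 1: The critics and their updates.

### 3.1 Heuristic Dynamic Programming

Averaging the HDP update over a fixed distribution of states gives the mean recursion

$$W\leftarrow W+\alpha\,C(T(W)-W),\qquad CX=\mathbb E\big[(x^TXx)\,xx^T\big]. \tag{5}$$

Landelius and Knutsson replace $C$ by the identity. One might hope that well spread samples justify this, at least for well conditioned problems. Theorem B.2 shows exactly how far the hope extends when $n\ge3$. White Gaussian samples give local stability, for small $\alpha$, whenever $\operatorname{cond}(W^*)=1$. For any $\kappa>1$, no distribution does so on all problems with $\operatorname{cond}(W^*)\le\kappa$. The unstable examples are lightly damped.

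Varying the samples over time does not rescue the method. Theorem B.1 gives two costs on the planar plant $x^+=x+y$ that no schedule with moderate steps can both handle. By theorem B.3, $N(\kappa,\varepsilon)=\infty$ for $n=2$ and $\kappa\ge10^4$, whatever the step sizes.

Gain matrices restore local convergence, but at least $\frac1{30}\sqrt\kappa\log(1/\varepsilon)$ samples are then needed. Corollary B.1 transfers these two bounds to the original starting point $W_0=0$.

### 3.2 Dual Heuristic Programming

DHP behaves differently, because the matrices $zz^T$ in rule 3 can average to a multiple of the identity. Cycling through the coordinate vectors with steps of order $1/\kappa$ converges locally on all of $\mathcal P(\kappa)$, and needs $O(\kappa\log(1/\varepsilon))$ samples. Theorem B.3 shows that for $n=3$ no schedule improves on this by more than a constant factor.

### 3.3 Action Dependent HDP

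For Q-learning the obstruction appears with one state and one input. Consider

$$x^+=8y\qquad\text{and}\qquad x^+=4(x+y),\qquad\text{both with cost }x^2+y^2. \tag{6}$$

Near the optima, any step with $a\le8/9$ that contracts volume for one problem expands it at least as much for the other. Theorem B.1 turns this into failure of the nonlinear algorithm from almost every initial critic. The sample bounds for HDP also hold for ADHDP with $n=m=1$, if the cost may have a cross term.

### 3.4 Action Dependent DHP

For $n=2$ and $m=1$, again allowing a cross term in the cost, theorem B.3 gives $N(\kappa,\varepsilon)=\Theta(\kappa\log(1/\varepsilon))$. The proof is shared with DHP, since by eq. 1 both critics have the same linearization.

## 4 Conclusions

Table 2 summarizes the sample counts. The two rules have the same idealized recursion, yet they differ completely when they are run one sample at a time. The last column shows that the difficulty comes from the single loop and not from a lack of information in the samples.

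| Method | Best greedy schedule | Nested loops |
|---|---|---|
| HDP, ADHDP ($d=2$) | $\infty$ | $O(\log\kappa)$ |
| HDP, ADHDP, any gains ($d=2$) | $\Omega(\sqrt\kappa)$ and $O(\kappa^2)$ | $O(1)$ |
| DHP, ADDHP ($d=3$) | $\Theta(\kappa)$ | $O(1)$ |

Table 2: Local sample counts on $\mathcal P(\kappa)$ for $\kappa\ge10^4$, divided by $\log(1/\varepsilon)$.

We have not determined the exponent in the second row. The results do not cover samples or gains that react to the problem or the critic, as in on-policy training.

## A Three tools

### A.1 Prescribing the solution

Let $W>0$ and $D^TWD<W$. For large $\rho$ put

$$A=(1+1/\rho)D,\quad B=I,\quad R=\rho W,\quad Q=W-(1+1/\rho)D^TWD>0 .$$

For HDP and DHP this gives $L(W)=-D/\rho$, $D(W)=D$ and $T(W)=W$. So every such pair $(W,D)$ is the optimum and closed loop of a block diagonal problem.

As $\rho\to\infty$ we have $L(V)=O(1/\rho)$. Therefore, uniformly for bounded $V$,

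$$T(V)\to W+D^T(V-W)D. \tag{7}$$

### A.2 The determinant of a step

By eq. 1, the Jacobian of rule 4 is a rank one perturbation of the identity. Its determinant is

$$1-z^TGz+(D(W)z)^TG\,(D(W)z). \tag{8}$$

For rule 2 this becomes

$$1-a+aq^2,\qquad q=z^TD(W)z. \tag{9}$$

### A.3 Logarithmic means

Let $\psi$ be a uniform angle. For complex $b_0,b_1$,

$$\mathbb E\log|b_0+b_1\cos\psi|\ge\log\big(\tfrac12\max(|b_0|,|b_1|)\big). \tag{10}$$

Indeed, if $b_1\ne0$, write $-b_0/b_1=\zeta=(w+1/w)/2$ with $|w|\ge1$, so that $|w|\ge|\zeta|$. Then $|\cos\psi-\zeta|=\frac12|e^{i\psi}-w||e^{i\psi}-1/w|$. By Jensen's formula its mean logarithm is $\log(|w|/2)$.

A binary quadratic form $P$ is a product of two complex linear forms. Applying eq. 10 to each gives

$$\mathbb E\log|P(1,\cos\psi)|\ge\log\big(\tfrac18\max_{|z|=1}|P(z)|\big). \tag{11}$$

The next inequality is a form of the Bernstein–Walsh lemma. For every $\tau>0$ there is a random variable $B\in[-\tau,\tau]$, with a density, such that for all real $b_0,b_1$

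$$\mathbb E\log|b_0+b_1B^2|\ge\log(|b_0|+64|b_1|)-16/\tau. \tag{12}$$

To see this, choose $\rho\in(0,1)$ with $\tau(1/\rho-\rho)/2=8$. Then $\log(1/\rho)=\operatorname{arcsinh}(8/\tau)\le8/\tau$. Draw $w$ on the unit circle from the Poisson kernel at $-i\rho$, and put $B=\tau(w+1/w)/2$. We have $|b_0+b_1B^2|\ge|f(w)|$, where

$$f(w)=|b_0|w^2-\tfrac14|b_1|\tau^2(w^2+1)^2 .$$

Since $\log|f|$ is subharmonic, its mean is at least $\log|f(-i\rho)|=\log\big(\rho^2(|b_0|+64|b_1|)\big)$.

## B Proofs of the lower bounds

### B.1 Two problems that defeat every schedule. HDP and ADHDP

For ADHDP we use the two problems in eq. 6. For HDP we use $A=B=I$ in $\mathbb R^2$, with costs

$$Q_j=S_j^T\operatorname{diag}(1,4)S_j,\quad R_j=S_j^T\operatorname{diag}(6,3)S_j,\quad S_1=\begin{pmatrix}1&24\\0&1\end{pmatrix},\quad S_2=S_1O,$$

where $O$ is the rotation by $\pi/4$.

**Theorem B.1 (No common schedule)** *Take any sequence $(z_t,a_t)$ with $a_t\ne1$ for all $t$ and $a_t\le8/9$ for all large $t$. For HDP, and likewise for ADHDP, at least one of the two problems has the following property: the symmetric $W_0$ from which rule 2 converges to $W^*$ form a set of Lebesgue measure zero.*

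For a random schedule the theorem applies to each realization.

**Lemma B.1** *Let $D_1,D_2$ be the optimal closed loops of either pair, and let $q_j=z^TD_jz$. Then $q_1^2+q_2^2>10$ for every unit vector $z$.*

**Proof.** Write $z=(\cos\varphi,\sin\varphi)$.

For ADHDP the first problem has $L=0$, so $q_1=8xy=4\sin2\varphi$. The second has $L=-16K/(1+16K)$, where $Kx^2$ is its optimal value function and $K\ge1$. Hence

$$q_2=4(x+Ly)(x+y)=4\cos2\varphi+4(1+L)\,y(x+y).$$

The last term is at most $4\sqrt2/17$ in modulus. So $|(q_1,q_2)|\ge4-4\sqrt2/17>\sqrt{10}$.

For HDP the coordinates $S_jx$, $S_jy$ split the problem into two scalar ones. Their Riccati solutions are $3$ and $6$, and their closed loops are $2/3$ and $1/3$. Thus $D_1=\begin{pmatrix}2/3&8\\0&1/3\end{pmatrix}$ and $D_2=O^TD_1O$, and

$$q_1=\tfrac12+\tfrac16\cos2\varphi+4\sin2\varphi,\qquad q_2=\tfrac12-\tfrac16\sin2\varphi+4\cos2\varphi .$$

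So $|(q_1,q_2)|\ge4-1/\sqrt2>\sqrt{10}$. $\square$

**Proof of Theorem B.1** By compactness there are balls $U_j$ around the two optima such that $q_1^2+q_2^2\ge10$ for all unit $z$ and all pairs of critics in $U_1\times U_2$. For $a\le8/9$ the product of the two determinants in eq. 9 is then at least

$$(1-a)^2+10a(1-a)=1+8a-9a^2\ge1 .$$

Such a step is also injective on $U_j$. It maps each line $W+s\,zz^T$ into itself, with derivative $1-a+aq^2\ge1/9$ in the coordinate $s$, and $U_j$ is convex.

Suppose $a_t\le8/9$ for $t\ge t_0$. Let $m_{j,t}$ be the infimum over $U_j$ of the determinant of step $t$. Since $m_{1,t}m_{2,t}\ge1$, there is a $j$ with $\prod_{t_0\le t<N}m_{j,t}\ge1$ for infinitely many $N$. Fix this problem and a time $k\ge t_0$. For some $c>0$ we have $\prod_{k\le t<N}m_{j,t}\ge c$ for infinitely many $N$.

Let $Z_k$ be the set of critics at time $k$ whose orbits remain in $U_j$ and converge to $W^*$. Given $\delta>0$, let $Z_{k,N}$ be the subset whose orbits are within $\delta$ of $W^*$ from time $N$ on. For the values of $N$ just found, injectivity and change of variables give

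$$c\operatorname{vol}(Z_{k,N})\le\operatorname{vol}(\text{ball of radius }\delta).$$

The sets $Z_{k,N}$ increase to $Z_k$, and $\delta$ is arbitrary. Hence $Z_k$ is null.

Every orbit converging to $W^*$ passes through some $Z_k$. It remains to show that preimages of null sets under a step are null. A step is a rational map, so it suffices that its determinant is not identically zero.

For $a<1$ this is clear. For $a>1$, identical vanishing would make $q$ a constant with $0<|q|<1$. For HDP, $W=sR_j$ gives $q=1/(1+s)$, which is not constant. For ADHDP, $q=(x+Ly)(Ax+By)$ is constant only if $y(Ax+By)=0$, and then $q\in\{0,4\}$. $\square$

### B.2 The mean recursion. HDP

**Theorem B.2 (The tolerable condition number is one)**

*(a) Let $n\ge3$ and $0<\mathbb E|x|^4<\infty$. For every $K>0$ outside the zero set of a nonzero polynomial, there is a block diagonal problem with $W^*=K$ such that the Jacobian of recursion 5 at $W^*$ has spectral radius greater than one for every $\alpha>0$.*

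*(b) Let $x$ be standard Gaussian. If $\|D\|_2<1$, and in particular if $W^*$ is a multiple of $I$, then $W^*$ is locally exponentially stable for all sufficiently small $\alpha>0$.*

For part (a), weight the distribution by $|x|^4$ and normalize $x$. This changes $C$ only by a positive factor, so we may assume $|x|=1$. On symmetric matrices define $\mathcal L_MX=M^TX+XM$, and put $h_k(M)=\operatorname{tr}\big((C\mathcal L_M)^k\big)$.

**Lemma B.2** *If $n\ge3$, there are a symmetric $P$ and a skew-symmetric $S$ with $h_1(PS)\ne0$ or $h_3(PS)\ne0$.*

**Proof.** Suppose not. We first show that $h_1$ and $h_3$ vanish at

$$M=uv^T+u'v'^T\qquad\text{whenever }u\perp v,\ u'\perp v'. \tag{13}$$

If $v,v'$ are independent, take $S=v'v^T-vv'^T$ and a symmetric $P$ with $Pv'=u$ and $Pv=-u'$. Such a $P$ exists because $v^Tu=-v'^Tu'$, and then $PS=M$. The general case follows by continuity.

Let $x_1,x_2,x_3$ be independent samples. Write $g_{ij}=x_i^Tx_j$ and $\Gamma=g_{12}g_{23}g_{13}$. The operator $C\mathcal L_M$ is the mean of the rank one operators $X\mapsto2(x^TXMx)\,xx^T$. Therefore

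$$h_1(M)=2\,\mathbb E[x^TMx],\qquad h_3(M)=8\,\mathbb E\big[\Gamma\,(x_1^TMx_2)(x_2^TMx_3)(x_3^TMx_1)\big].$$

The matrices $uv^T$ with $u\perp v$ span the matrices of trace zero. So the vanishing of $h_1$ gives $\mathbb E[xx^T]=I/n$.

Next take the part of $h_3$ in eq. 13 that is linear in $u'v'^T$. By the same spanning property, for $u\perp v$ and every $Y$ of trace zero,

$$\mathbb E\big[\Gamma\,(u^Tx_1)(u^Tx_3)(v^Tx_1)(v^Tx_2)\,x_2^TYx_3\big]=0 .$$

Let $|u|=1$, $Y=I-nuu^T$ and $\xi_i=u^Tx_i$. Summing over an orthonormal basis of vectors $v\perp u$ gives

$$\mathbb E\big[\Gamma\,\xi_1\xi_3\,(g_{12}-\xi_1\xi_2)(g_{23}-n\xi_2\xi_3)\big]=0. \tag{14}$$

Now average over $u$ on the unit sphere. The moments needed, up to a permutation of indices, are

$$\overline{\xi_1\xi_3}=\frac{g_{13}}n,\qquad\overline{\xi_1\xi_2\xi_3^2}=\frac{g_{12}+2g_{13}g_{23}}{n(n+2)},\qquad\overline{\xi_1^2\xi_2^2\xi_3^2}=\frac{1+2(g_{12}^2+g_{23}^2+g_{13}^2)+8\Gamma}{n(n+2)(n+4)}.$$

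Insert them in eq. 14, multiply by $n(n+2)(n+4)$ and use the symmetry of the three samples. The result is

$$n\,\mathbb E\Gamma=(n^2-n+4)\,\mathbb E[\Gamma g_{12}^2]+n(n-4)\,\mathbb E\Gamma^2 .$$

From $\mathbb E[xx^T]=I/n$ we get $\mathbb E\Gamma=1/n^2$ and $\mathbb E[\Gamma g_{12}^2]=\mathbb E[g_{12}^4]/n=\operatorname{tr}(C^2)/n$. Also $\mathbb E\Gamma^2=\operatorname{tr}C^3$. Hence

$$1=(n^2-n+4)\operatorname{tr}C^2+n^2(n-4)\operatorname{tr}C^3. \tag{15}$$

The operator $C$ is positive semidefinite with trace one, on a space of dimension $n(n+1)/2$. So $\operatorname{tr}C^2\ge2/(n^2+n)$. For $n\ge4$ the right side of eq. 15 is at least $2(n^2-n+4)/(n^2+n)>1$.

For $n=3$ we have $\mathbb E(x^TXx)^2\le\mathbb E|Xx|^2=\|X\|_F^2/3$, so $\operatorname{tr}C^3\le\frac13\operatorname{tr}C^2$. The right side is then at least $7\operatorname{tr}C^2\ge7/6$. Both cases contradict eq. 15. $\square$

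**Proof of Theorem B.2** (a) By lemma B.2 there are a skew-symmetric $S$ and an odd $k$ such that $P\mapsto h_k(PS)$ is a nonzero polynomial. Let $K>0$ and $M=K^{-1}S$, and assume $h_k(M)\ne0$. After clearing denominators, this excludes only the zeros of a nonzero polynomial in $K$.

The odd powers of a real operator with purely imaginary spectrum have trace zero. So $C\mathcal L_M$ has an eigenvalue off the imaginary axis. Replacing $S$ by $-S$ if necessary, we may take its real part positive. The operator $C\mathcal L_{M-\delta I}$ also has such an eigenvalue for small $\delta>0$.

Put $D=\exp(\eta(M-\delta I))$ with $\eta>0$. Since $M^TK+KM=0$, we have $D^TKD=e^{-2\eta\delta}K<K$. Section A.1 therefore provides a problem with optimum $K$ and closed loop $D$.

As $\eta\to0$, $(\mathcal D-I)/\eta\to\mathcal L_{M-\delta I}$. For small $\eta$, then, $C(\mathcal D-I)$ has an eigenvalue $\lambda$ with positive real part. The Jacobian of recursion 5 has the eigenvalue $1+\alpha\lambda$, whose modulus exceeds one.

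(b) Here $CX=2X+(\operatorname{tr}X)I$. It suffices to exclude a solution of $C(\mathcal D-I)X=2sX$ with $X\ne0$ and $\operatorname{Re}s\ge0$. This equation is equivalent to

$$(1+s-\mathcal D)X=\frac{s\operatorname{tr}X}{n+2}\,I .$$

The operator on the left is invertible, so $s\operatorname{tr}X\ne0$. Put $w=1/(1+s)$, so that $|w|<1$. Inverting and taking traces gives

$$n+2=(1-w)\sum_{k\ge0}\|D^k\|_F^2\,w^k=n-w\sum_{k\ge0}p_kw^k,$$

where $p_k=\operatorname{tr}\big((I-D^TD)D^k(D^k)^T\big)$. The matrices $D^k(D^k)^T$ decrease to zero, so the $p_k$ decrease to zero from $p_0>0$. Multiplying by $s$ and using $sw=1-w$, we obtain

$$2s+\sum_{k\ge1}(p_{k-1}-p_k)(1-w^k)=0 .$$

The left side has positive real part, a contradiction. $\square$

### B.3 Sample counts. All four critics

**Theorem B.3 (The best greedy schedule)** *Let $\kappa\ge10^4$ and $0<\varepsilon\le1/2$.*

*(a) For HDP with $n=2$ and ADHDP with $n=m=1$, rule 2 has $N(\kappa,\varepsilon)=\infty$.*

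*(b) In the same dimensions, rule 4 has*
$$\tfrac1{30}\sqrt\kappa\,\log(1/\varepsilon)\le N(\kappa,\varepsilon)\le c\,\kappa^2\log(1/\varepsilon).$$

*(c) For DHP with $n=3$ and ADDHP with $n=2$, $m=1$, rule 3 has*
$$\tfrac1{1200}\,\kappa\log(1/\varepsilon)\le N(\kappa,\varepsilon)\le c\,\kappa\log(1/\varepsilon).$$

*(d) If the target may be held fixed during an inner loop, then $c\log\kappa\,\log(1/\varepsilon)$ samples suffice for rule 2, and $c\log(1/\varepsilon)$ suffice for rules 3 and 4.*

*The upper bounds use deterministic schedules. They hold in all dimensions, with $c$ depending only on $d$.*

Part (d) is ordinary fitted value iteration and is included for comparison. Put $\tau=\sqrt{\kappa/28}$, so that $\tau>18$.

**Lemma B.3** *Let $m=1$, $\|D_0\|_2\le\frac12$, $|L|\le1$ and $|B|\le\tau$, with $(D_0,B)$ controllable. For $z=(x,y)$ define $W$ and $D$ by*

$$z^TWz=|x|^2+4\tau^2(y-Lx)^2,\qquad Dz=\binom IL\big(D_0x+B(y-Lx)\big).$$

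*Then $(W,D)$ is the optimum and closed loop of an action dependent problem in $\mathcal P(\kappa)$. It is also that of a block diagonal problem in $\mathcal P(\kappa)$ for HDP and DHP, with state dimension $d$.*

**Proof.** We have

$$(Dz)^TW(Dz)\le\big(\tfrac12|x|+\tau|y-Lx|\big)^2\le\tfrac12z^TWz .$$

The shear $(x,y)\mapsto(x,y-Lx)$ and its inverse have norm at most $(1+\sqrt5)/2$, whose fourth power is below $7$. So $\operatorname{cond}(W)\le28\tau^2=\kappa$.

Take $A=D_0-BL$ and $F=W-D^TWD>0$. The greedy feedback of $W$ is $L$, and $T(W)=W$. The last assertion follows from section A.1. $\square$

**Lemma B.4** *For each rule there is a probability distribution on the pairs of lemma B.3 such that every step, whatever its sample and gain, satisfies $\mathbb E\log|\Delta|\ge-\sigma$. Here:*

- *for rule 2, $d=2$, $\Delta$ is the determinant at $W^*$, and $\sigma=0$;*
- *for rule 4, $d=2$, $\Delta$ is the determinant at $W^*$, and $\sigma=16/\tau$;*
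- *for rule 3, $d=3$, $D$ has the eigenvalue $i/2$, $\Delta=1-a+\frac i2a\,z^TDz$, and $\sigma=128/\tau^2$.*

**Proof.** *Rule 2.* Take $n=1$, $D_0=0$, $B=18$ and $L=\cos\psi$. Then $q=P(1,L)$ for the form

$$P(s_0,s_1)=18\,(ys_0-xs_1)(xs_0+ys_1),$$

whose maximum on the unit circle is $9$. By eq. 11, $\mathbb E\log q^2\ge0$.

For $a\le1$, concavity gives $\log(1-a+aq^2)\ge a\log q^2$, and the claim follows. For $a>1$, write $\Delta=a(q-\theta)(q+\theta)$ with $\theta=\sqrt{1-1/a}<1$. The forms $P\pm\theta s_0^2$ have maximum at least $8$. By eq. 11, each of the three factors has nonnegative mean logarithm.

*Rule 4.* Take $D_0$ and $L$ as before, and draw $B$ independently as in eq. 12. By eq. 8, $\Delta=1-g+bB^2$, where

$$g=z^TGz,\qquad b=(y-Lx)^2\,(1\ \ L)\,G\,(1\ \ L)^T .$$

Applying eq. 11 to both factors of $b$ gives $\mathbb E\log|b|\ge\log(|g|/64)$. The function $s\mapsto\log(|1-g|+64e^s)$ is convex and increasing. So eq. 12 and Jensen's inequality give

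$$\mathbb E\log|\Delta|+\frac{16}\tau\ \ge\ \mathbb E\log(|1-g|+64|b|)\ \ge\ \log(|1-g|+|g|)\ \ge\ 0 .$$

*Rule 3.* Take $n=2$, and let $D_0$ be half the rotation by $\pi/2$. Let $L$ and $B/\tau$ be independent uniform unit vectors. The nonzero eigenvalues of $D$ are those of $D_0$, namely $\pm i/2$. We have

$$q=z^TDz=(x+yL^T)^T\big(D_0x+B(y-Lx)\big).$$

Given $L$, this has the form $b_0+b_1\cos\psi$ with $|b_1|=\tau\,|y-Lx|\,|x+yL^T|$.

Put $\mu=\max(|x|,|y|)\ge1/\sqrt2$. Eq. 10 gives $\mathbb E\log|y-Lx|\ge\log(\mu/2)$, and Jensen's formula gives $\mathbb E\log|x+yL^T|=\log\mu$. One more use of eq. 10 yields $\mathbb E\log|q|\ge\log(\tau/8)$.

Now $|\Delta|^2=(1-a)^2+a^2q^2/4$. With $\Lambda=\tau^2/256$, the same convexity argument gives

$$\mathbb E\log|\Delta|^2\ge\log\big((1-a)^2+a^2\Lambda\big)\ge\log\frac\Lambda{1+\Lambda}\ge-\frac{256}{\tau^2}.\qquad\square$$

**Proof of Theorem B.3** *Lower bounds.* For rules 2 and 4, $\Phi_N$ acts on a space of dimension three and has determinant $\prod_t\Delta_t$.

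For rule 3, let $Dv=\frac i2v$ with $v\ne0$. Under the linearized step $X\leftarrow X+azz^T(D^TXD-X)$, the vector $Xv\in\mathbb C^3$ is multiplied by

$$I+azz^T\big(\tfrac i2D^T-I\big).$$

This matrix has determinant $\Delta$. Since $X\mapsto Xv$ is onto, the eigenvalues of the product of these matrices are eigenvalues of $\Phi_N$.

A norm dominates the spectral radius. So in all three cases

$$\log\|\Phi_N\|_*\ge\tfrac13\sum_{t<N}\log|\Delta_t| .$$

Average over the problems of lemma B.4 and over the schedule. The positive part of the left side is integrable, so the two averages may be exchanged. A schedule that meets the requirement of section 2.3 must therefore satisfy

$$\sigma N\ge3\log(1/\varepsilon).$$

The three values of $\sigma$, with $\tau^2=\kappa/28$, give the lower bounds in (a), (b) and (c).

*Upper bounds.* We split the identity into $k$ complementary projections $\Pi_j$ with $\|\Pi_j\|_*\le\beta$.

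- For rule 3, take $\Pi_jX=e_je_j^TX$, where the $e_j$ are the coordinate vectors. Then $\beta=\sqrt\kappa$ works.
- For rule 4, choose unit vectors $z_j$ such that the $z_jz_j^T$ form a basis of the symmetric matrices. Let $G_j$ be the dual basis and $\Pi_jX=(z_j^TXz_j)G_j$. Then $\beta=O(\kappa)$ works.

Cycle through the steps $W\leftarrow W+a\Pi_j(T(W)-W)$, with $a=1/(9k^2\beta^2)$. Put $s=\frac32k\beta a\le1$. The Jacobian of one sweep is $I+a(\mathcal D-I)$ plus a remainder of norm at most $e^s-1-s\le s^2=a/4$. Its norm is thus at most $1-a/4$. This proves the upper bounds in (b) and (c).

For (d), hold the target at $T(\bar W)$ and take $a=1$. One sweep of the steps above produces exactly $T(\bar W)$, so its Jacobian is $\mathcal D$.

Under rule 2, the step at $z_j$ projects $W-T(\bar W)$ orthogonally to $z_jz_j^T$. One sweep contracts the Frobenius norm by a constant less than one. After $O(\log\kappa)$ sweeps, the product $P$ of these projections has $\|P\|_*\le1/6$. The outer step then has Jacobian $\mathcal D+P(I-\mathcal D)$, of norm at most $3/4$. $\square$

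**Corollary B.1 (A fixed initial critic)** *Let $n=2$, $\kappa\ge10^4$ and $0<\varepsilon\le1/14$. Fix a symmetric $W_0$, for example $W_0=0$. Suppose that HDP with rule 4 and a deterministic schedule reaches $\|W_N-W^*\|_*\le\varepsilon$ on every block diagonal problem in $\mathcal P(2\kappa)$. Then*

$$N\ge\tfrac1{30}\sqrt\kappa\,\log\frac1{7\varepsilon}.$$

*With rule 2 there is no such schedule.*

**Proof.** Let $(W,D)$ be a pair from lemma B.3 with $D_0=0$, so that $D^TWD\le W/4$. Use the norm belonging to $W$. If $X$ is symmetric and $\|X\|_*\le1/3$, then $\frac23W\le W+X\le\frac43W$. So section A.1 realizes $(W+X,D)$ by problems in $\mathcal P(2\kappa)$.

The map $\Phi_N$ depends only on $D$ and the schedule. Letting $\rho\to\infty$ in eq. 7 gives

$$\|\Phi_N(W_0-W-X)\|_*\le\tfrac43\varepsilon ,$$

where the factor $\frac43$ accounts for the change of norm. For $X=0$ the bound is $\varepsilon$. Subtracting gives $\|\Phi_N\|_*\le7\varepsilon$. The lower bounds in theorem B.3(a) and (b) use only these pairs, so they apply. $\square$
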